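\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An $o(1/k)$ Rate for Compositions of Proximal Operators: Sharp Rates for Cyclic Projections and Distributed Fixed Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast projection-type algorithms approach a common fixed point in a real Hilbert space when no regularity condition is available. A class of nonlinear operators, called sectorial, is considered. It contains projections, proximal maps and gradient descent maps, and it is closed under composition, convex combination and mixing over directed networks. It is proved that iterating any sectorial operator with a fixed point gives the residual $o(1/k)$, where $k$ is the iteration number, whereas the theory of averaged operators gives $o(1/\sqrt{k})$. For cyclic projections onto $m$ intersecting closed convex sets, this improves the known rate $o(k^{-1/4})$ for the distances to the sets to $o(k^{-1/2})$, a rate previously known for linear subspaces. Moreover, the worst-case increment and distance are shown to be of exact orders $\min\{1,m/k\}$ and $\min\{1,m/\sqrt{k}\}$. Finally, the distributed inexact Krasnosel'ski\u{\i}-Mann (D-IKM) iteration is shown to have residuals $O(1/\sqrt{k})$ along the whole sequence. This answers a question of Li and Feng for sectorial operators over fixed or periodic directed networks.
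\end{abstract}

\section{Introduction}\label{s1}

Many algorithms in optimization and control look for a common fixed point of several nonexpansive operators while using only one operator at a time or at a place. The classical example is the method of cyclic projections \cite{bregman}. Its multi-agent relatives include projected consensus \cite{nop}, distributed solvers of linear equations \cite{mlm}, and algorithms for paracontractions \cite{fm}.

Li and Feng \cite{lf} proposed the distributed inexact Krasnosel'ski\u{\i}-Mann (D-IKM) iteration for such problems, with projections, proximal maps and gradient descent maps as the motivating operators. Without regularity assumptions, they obtained the rate $O(1/\sqrt{k})$ for the residuals of the individual operators, but only along a subsequence. They asked whether it holds for all $k$ \cite[Remark 1]{lf}.

The difficulty is already present for a fixed directed network, and for cyclic projections onto three sets. One round of either algorithm is an averaged operator, so the increments $\|x_k-x_{k+1}\|$ are $o(k^{-1/2})$. However, the individual residuals may cancel within a round, and they are controlled only by the square root of the increment. For cyclic projections onto closed convex sets, this gives the distance estimate $o(k^{-1/4})$ of Reich and Zalas \cite[Theorem 3.2]{rz}; see also \cite{evron}. To our knowledge, no better exponent has been available. Reaching $k^{-1/2}$ in this way requires increments of order $1/k$.

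Such increments are known in two situations. The first is a descent method for a convex objective, such as the proximal point and forward-backward algorithms \cite{bl,dy}. This covers alternating projections onto two sets. For three or more sets, even the limit cycles have no variational characterization \cite{bcc}. The second situation is linear. The numerical range of a product of orthogonal projections lies in a Stolz region, and a functional calculus then yields increments $o(1/k)$ \cite{dd,bs}. From this, Reich and Zalas \cite{rz} derived the distance rate $o(k^{-1/2})$ for subspaces, and Swartworth et al.\ \cite{swart} derived the bound $O(m^2/k)$ on the mean squared distance to $m$ subspaces. Other fast rates need an error bound \cite{blt}, or a different algorithm such as Halpern's iteration \cite{lieder}.

This paper shows that neither an objective function nor linearity is needed. The contributions are the following.

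\begin{enumerate}
\item A three-point inequality is identified that holds for projections, proximal maps and gradient descent maps, and is preserved by compositions and convex combinations. Every averaged operator that satisfies it and has a fixed point is shown to have increments $o(1/k)$, with an explicit bound.
\item For cyclic projections onto $m$ intersecting closed convex sets, the increments are $o(1/k)$ and the distances are $o(1/\sqrt{k})$. The worst case of both quantities is determined in $m$ and $k$, up to absolute constants. For arbitrary sets, possibly without a cycle, the increments are $O(1/\sqrt{k})$.
\item The question of \cite{lf} is answered affirmatively for this class of operators over fixed and periodic row-stochastic networks, when the errors are summable and $O(1/k)$. Aperiodic switching and general nonexpansive operators are not covered.
\end{enumerate}

Section \ref{s2} fixes the notation and states the problem. Section \ref{s3} presents the general rate and its consequences for cyclic projections, and Section \ref{s4} treats the D-IKM iteration. The theorems are proved in Section \ref{s5}, and Section \ref{s6} closes with open questions.

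\section{Preliminaries and Problem Statement}\label{s2}

{\em Notations:} Throughout, $\mathcal{H}$ is a real Hilbert space, $Id$ is its identity, and $[N]:=\{1,\ldots,N\}$. The projection onto a nonempty closed convex set $C$ is $P_C$, and the distance to it is $d_C$. The fixed point set of $T:\mathcal{H}\to\mathcal{H}$ is $Fix(T)$. We write
\begin{align*}
\delta_T(x,y)&:=\|x-y\|^2-\|Tx-Ty\|^2,\\
S_T(x,y,z)&:=\delta_T(x,y)+\delta_T(y,z)+\delta_T(x,z),
\end{align*}
so that $T$ is nonexpansive exactly when $\delta_T\geq0$. For a positive probability vector $\pi$, the space $\mathcal{H}^N$ is given the inner product $\langle u,w\rangle_\pi:=\sum_i\pi_i\langle u_i,w_i\rangle$ and the norm $\|\cdot\|_\pi$. Powers of two include $1$.

Two standard facts will be used \cite{bc}. First, if $f:\mathcal{H}\to\mathbb{R}$ is convex and differentiable with an $L$-Lipschitz gradient, then the Baillon-Haddad theorem \cite{bh} gives
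\begin{align}
\|\nabla f(x)-\nabla f(y)\|^2\leq L\langle\nabla f(x)-\nabla f(y),x-y\rangle. \label{bh}
\end{align}
Second, if $T$ is the proximal map of a proper lower semicontinuous convex function, for instance a projection, then $Id-T$ is the $1$-Lipschitz gradient of a convex function, the Moreau envelope.

Consider $N$ agents, where agent $i$ holds a nonexpansive operator $F_i:\mathcal{H}\to\mathcal{H}$, and suppose that $X^*:=\cap_iFix(F_i)\neq\emptyset$. The D-IKM iteration of \cite{lf} is
\begin{align}
\hat{x}_{i,k}&=\textstyle\sum_{j=1}^Na_{ij,k}x_{j,k},\nonumber\\
x_{i,k+1}&=\hat{x}_{i,k}+\alpha_{i,k}\big(F_i(\hat{x}_{i,k})+\epsilon_{i,k}-\hat{x}_{i,k}\big). \label{dikm}
\end{align}
Here $\epsilon_{i,k}$ is an evaluation error, and we allow $\alpha_{i,k}\in[\alpha,1]$ for some $\alpha>0$. Put $\varepsilon_k:=\max_i\|\epsilon_{i,k}\|$ and $A_k:=(a_{ij,k})$. The graph at time $k$ has the edge $(j,i)$ when $a_{ij,k}>0$.

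\begin{assumption}[Periodic Network]\label{a1}
~
\begin{enumerate}
\item Each $A_k$ is nonnegative and row-stochastic, has a positive diagonal, and has all its positive entries at least $\underline{a}>0$.
\item There is $Q\geq1$ such that $A_{k+Q}=A_k$ and $\alpha_{i,k+Q}=\alpha_{i,k}$ for all $i,k$, and the union of the graphs over one period is strongly connected.
\end{enumerate}
\end{assumption}

The goal is to bound, for every $k$, the quantity
\begin{align*}
R_k:=\max_{i,j\in[N]}\max\big\{\|F_j(x_{i,k})-x_{i,k}\|,\ \|x_{i,k}-x_{j,k}\|\big\}.
\end{align*}
It tests the estimate of each agent against the operators of all agents, so it dominates the residuals considered in \cite{lf}. The following standard weights will be needed.

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, there are positive probability vectors $\pi_k=(\pi_{i,k})_{i\in[N]}$ with $\pi_{k+Q}=\pi_k$ and $\pi_k^\top=\pi_{k+1}^\top A_k$.
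\end{lemma}
\begin{proof}
Since the diagonals are positive, the stochastic matrix $A_{Q-1}\cdots A_0$ is irreducible. Let $\pi_Q$ be its stationary distribution, and define $\pi_{Q-1},\ldots,\pi_0$ by the recursion. Then $\pi_0=\pi_Q$ and $\pi_{i,k}\geq a_{ii,k}\pi_{i,k+1}>0$. Extend the sequence periodically.
\end{proof}

\section{The Iteration of a Sectorial Operator}\label{s3}

This section deals with a single operator $T$, which will later represent one full round of an algorithm.

\begin{definition}\label{d1}
Let $\sigma\geq1$, $T:\mathcal{H}\to\mathcal{H}$ and $G:=Id-T$. The operator $T$ is {\em $\sigma$-sectorial} if for all $x,y,z\in\mathcal{H}$
\begin{align}
\|Gx-Gy\|^2&\leq\sigma\,\delta_T(x,y), \label{S1}\\
|\langle Gx-Gy,x-z\rangle|&\leq\sigma\,S_T(x,y,z). \label{S2}
\end{align}
\end{definition}

Condition (\ref{S1}) is the usual averagedness of $T$. Condition (\ref{S2}) is a variant of the angle-boundedness of $G$, a notion studied for nonlinear operators by Br\'ezis and Browder \cite{bb} and by Baillon and Haddad \cite{bh}. In the linear case it is a sector condition of the kind used in \cite{dd,bs}. The form above is chosen because its constant is additive under composition.

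\begin{proposition}\label{p1}
The following statements hold.
\begin{enumerate}
\item If $f$ is convex and $\nabla f$ is $L$-Lipschitz with $L\in[1,2)$, then $Id-\nabla f$ is $L/(2-L)$-sectorial. In particular, $Id$, projections and proximal maps are $1$-sectorial.
\item If $T_1$ is $\sigma_1$-sectorial and $T_2$ is $\sigma_2$-sectorial, then $T_2T_1$ is $(\sigma_1+\sigma_2)$-sectorial.
\item If $T_1,\ldots,T_N$ are $\sigma$-sectorial, then so are their convex combinations and the map $(x_i)\mapsto(T_ix_i)$ on $(\mathcal{H}^N,\|\cdot\|_\pi)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Let $G=\nabla f$ and $\mu(x,y):=\langle Gx-Gy,x-y\rangle$. By (\ref{bh}),
\begin{align*}
\delta_T(x,y)=2\mu(x,y)-\|Gx-Gy\|^2\geq(2-L)\mu(x,y),
\end{align*}
and (\ref{S1}) follows. The Bregman distance $B(x,y):=f(x)-f(y)-\langle Gy,x-y\rangle$ is nonnegative and satisfies $B(x,y)+B(y,x)=\mu(x,y)$. Hence $0\leq B\leq\delta_T/(2-L)$, and (\ref{S2}) follows from the three-point identity
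\begin{align*}
\langle Gx-Gy,x-z\rangle=B(x,y)+B(z,x)-B(z,y).
\end{align*}

2) Let $T=T_2T_1$ and $G_j=Id-T_j$, and let a prime denote the image under $T_1$. Then $Gx=G_1x+G_2x'$ and $\delta_T(x,y)=\delta_{T_1}(x,y)+\delta_{T_2}(x',y')$. The triangle and Cauchy-Schwarz inequalities give (\ref{S1}). Next,
\begin{align*}
\langle Gx-Gy,x-z\rangle&=\langle G_1x-G_1y,x-z\rangle\\
&\quad+\langle G_2x'-G_2y',x'-z'\rangle\\
&\quad+\langle G_2x'-G_2y',G_1x-G_1z\rangle.
\end{align*}
With $S_1:=S_{T_1}(x,y,z)$ and $S_2:=S_{T_2}(x',y',z')$, the absolute value of this expression is at most
\begin{align*}
\sigma_1S_1+\sigma_2S_2+\sqrt{\sigma_1\sigma_2S_1S_2}\leq(\sigma_1+\sigma_2)(S_1+S_2),
\end{align*}
and $S_1+S_2=S_T(x,y,z)$.

3) For $T=\sum_j\lambda_jT_j$, the convexity of $\|\cdot\|^2$ gives $\delta_T\geq\sum_j\lambda_j\delta_{T_j}$, while the left sides of (\ref{S1}) and (\ref{S2}) are convex in $G$. For the product map, sum the inequalities with the weights $\pi_i$.
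\end{proof}

Thus every operator built from finitely many projections, proximal maps and gradient descent maps by composing and averaging is sectorial. The central result is as follows.

\begin{theorem}\label{t1}
Let $T$ be $\sigma$-sectorial and $x_{k+1}=Tx_k$.
\begin{enumerate}
\item If $Fix(T)\neq\emptyset$, then $\|x_k-x_{k+1}\|=o(1/k)$, and for all $k\geq0$
\begin{align}
\|x_k-x_{k+1}\|\leq\frac{72\,\sigma}{k+1}\,d_{Fix(T)}(x_0). \label{main}
\end{align}
\item Whether or not $T$ has a fixed point, for all $k\geq1$
\begin{align}
\|x_k-x_{k+1}\|\leq\frac{2304\,\sigma}{k}\max_{l\leq k}\|x_l-x_0\|. \label{local}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{s5.1}.
\end{proof}

\begin{remark}
For gradient descent, the sum of the remaining squared increments is bounded by a multiple of the objective gap. By convexity, the gap is at most the gradient norm times the distance to a solution. The proof of Theorem \ref{t1} shows that the combined inequality survives without any objective:
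\begin{align*}
\sum_{t\geq k}\|x_t-x_{t+1}\|^2\leq36\,\sigma\,d_{Fix(T)}(x_k)\,\|x_k-x_{k+1}\|.
\end{align*}
The theorem is a nonlinear counterpart of the Ritt property in \cite{bs}. Its continuous-time antecedent is the smoothing effect of subgradient flows \cite{brezis}; the claims of novelty here concern discrete iterations.
\end{remark}

\begin{example}
Condition (\ref{S2}) cannot be dropped. Let $T$ be the mean of $Id$ and the rotation of $\mathbb{R}^2$ by the angle $2\phi$, where $0<\phi\leq1$. Then (\ref{S1}) holds with $\sigma=1$. For $\|x_0\|=1$ one has $\|x_k-x_{k+1}\|=\sin\phi\cos^k\phi$, which has order $1/\sqrt{k}$ when $\phi=1/\sqrt{k}$.
\end{example}

We next specialize to cyclic projections.

\begin{theorem}\label{t2}
Let $C_1,\ldots,C_m\subset\mathcal{H}$ be nonempty, closed and convex, $T:=P_{C_m}\cdots P_{C_1}$, and $x_{k+1}=Tx_k$.
\begin{enumerate}
\item If $Fix(T)\neq\emptyset$, then $\|x_k-x_{k+1}\|=o(1/k)$, and (\ref{main}) holds with $\sigma=m$.
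\item If $C:=\cap_iC_i\neq\emptyset$, then $\max_id_{C_i}(x_k)=o(1/\sqrt{k})$, and for all $k\geq0$
\begin{align}
\max_{i\in[m]}d_{C_i}(x_k)\leq\frac{12\,m}{\sqrt{k+1}}\,d_C(x_0). \label{dist}
\end{align}
\item With no further assumption, for all $k\geq1$
\begin{align*}
\|x_k-x_{k+1}\|\leq\frac{2304\,m}{\sqrt{k}}\Big(\sum_{i=1}^md_{C_i}^2(x_0)\Big)^{1/2}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{s5.1}.
\end{proof}

The dependence on both $m$ and $k$ in the first two statements is optimal.

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ with the following property. For all $m\geq6$ and $k\geq1$, each of the inequalities
\begin{align}
\|x_k-x_{k+1}\|&\geq c\min\{1,m/k\}, \label{low1}\\
\Big(\frac1m\sum_{i=1}^md_{C_i}^2(x_k)\Big)^{1/2}&\geq c\min\{1,m/\sqrt{k}\} \label{low2}
\end{align}
holds for cyclic projections onto some $m$ closed linear subspaces of a real Hilbert space, started at a unit vector.
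\end{theorem}
\begin{proof}
See Section \ref{s5.1}.
\end{proof}

\begin{remark}
When $C\neq\emptyset$, the increments are at most $2d_C(x_0)$ and the distances are at most $d_C(x_0)$. Hence Theorems \ref{t2} and \ref{t3} determine both worst cases up to absolute constants, and general convex sets are no harder than subspaces. Inequality (\ref{low2}) also shows that the linear bound of \cite{swart} has the right order in $m$. Statement 3) of Theorem \ref{t2} quantifies Bauschke's theorem \cite{bauschke} that $x_k-x_{k+1}\to0$ for arbitrary sets, for which a polynomial rate was first obtained by Kohlenbach \cite{kohl}.
\end{remark}

\section{The D-IKM Iteration}\label{s4}

We now return to iteration (\ref{dikm}) under the following condition, which holds for the three kinds of operators that motivate \cite{lf}.

\begin{assumption}\label{a2}
Each $F_i$ is $\sigma$-sectorial.
\end{assumption}

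With $\underline{\pi}:=\min_{i,k}\pi_{i,k}$ from Lemma \ref{l1}, define
\begin{align*}
\Lambda&:=3NQ\max\{\sigma,1/\underline{a}\}/\underline{\pi},\\
D&:=\inf_{x^*\in X^*}\max_{i\in[N]}\|x_{i,0}-x^*\|.
\end{align*}

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item If $\sum_k\varepsilon_k<\infty$ and $\varepsilon_k=O(1/k)$, then $R_k=O(1/\sqrt{k})$.
\item If $\varepsilon_k\equiv0$, then $\max_i\|x_{i,k+Q}-x_{i,k}\|=o(1/k)$ and $R_k=o(1/\sqrt{k})$. Moreover, for all $k\geq0$
\begin{align}
R_k\leq\frac{51\,\Lambda D}{\alpha}\sqrt{\frac{Q}{k+1}}. \label{net}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{s5.2}.
\end{proof}

\begin{remark}
The error condition holds whenever $\varepsilon_k$ is bounded by a nonincreasing summable sequence; compare the centralized rates in \cite{bcp}. Summability alone is not enough: if $F_i=P_{\{0\}}$ and $\alpha_{i,k}=1$, then $R_{k+1}\geq\varepsilon_k$, and a summable sequence need not be $O(1/\sqrt{k})$.
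\end{remark}

\begin{remark}
The exponent in (\ref{net}) is optimal. Take two agents with $a_{ij,k}=1/2$ and $\alpha_{i,k}=1$. Let them project onto the lines spanned by $(\cos\phi,\pm\sin\phi)$, starting from $(1,0)$. Then $\|x_{1,k}-x_{2,k}\|=2\sin\phi\cos^{2k-1}\phi$, which has order $1/\sqrt{k}$ when $\phi=1/\sqrt{k}$.
\end{remark}

For a fixed network, there are weighted estimates that involve neither $\underline{\pi}$ nor a spectral gap.

\begin{theorem}\label{t5}
Let Assumptions \ref{a1} and \ref{a2} hold with $Q=1$, and let $\varepsilon_k\equiv0$. Put $\pi:=\pi_0$, $\mathbf{x}_k:=(x_{i,k})_{i\in[N]}$ and $\sigma':=\sigma+N/\min_ia_{ii,0}$. Then for all $k\geq1$
\begin{align*}
\|\mathbf{x}_{k-1}-\mathbf{x}_k\|_\pi&\leq\frac{72\,\sigma'D}{k},\\
\sum_{i=1}^N\pi_i\|F_i(x_{i,k})-x_{i,k}\|^2&\leq\frac{144\,\sigma\sigma'D^2}{\alpha^2k}.
\end{align*}
\end{theorem}
\begin{proof}
See Section \ref{s5.2}.
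\end{proof}

\section{Convergence Analysis: Proofs of Theorems \ref{t1}-\ref{t5}}\label{s5}

\subsection{Proofs of Theorems \ref{t1}-\ref{t3}}\label{s5.1}

Let $T$ be $\sigma$-sectorial and $x_{t+1}=Tx_t$. Define the increments and their moving averages by
\begin{align*}
g_t:=x_t-x_{t+1}=Gx_t,\qquad v_{h,t}:=\frac{x_t-x_{t+h}}{h}.
\end{align*}
Since $T$ is nonexpansive, $\|g_t\|$ and $\|v_{h,t}\|$ are nonincreasing in $t$. For all $p,q\geq0$, telescoping gives
\begin{align}
\sum_{t\geq0}\delta_T(x_{t+p},x_{t+q})\leq\|x_p-x_q\|^2\leq(p-q)^2\|g_0\|^2. \label{tel}
\end{align}
Also, for $x^*\in Fix(T)$, factoring the difference of squares gives
\begin{align}
\delta_T(x_t,x^*)\leq2\|x_0-x^*\|\,\|g_t\|. \label{diss}
\end{align}

The first lemma says that the orbit is nearly a straight line on most time windows. Its last step is the classical dyadic passage from second to first differences, as in Marchaud's inequality.

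\begin{lemma}\label{l2}
If $H$ is a power of two, then
\begin{align*}
\Big(\sum_{t\geq0}\|g_t-v_{H,t}\|^2\Big)^{1/2}\leq(1+\sqrt2)\sqrt{3\sigma H}\,\|g_0\|.
\end{align*}
\end{lemma}
\begin{proof}
Fix $h\geq1$ and put $b_t:=x_t-2x_{t+h}+x_{t+2h}$. This vector can be written in two ways:
\begin{align*}
b_t&=\textstyle\sum_{j=0}^{h-1}(g_{t+j}-g_{t+j+h}),\\
b_t&=2(x_{t+j}-x_{t+h})-(x_{t+j}-x_t)-(x_{t+j}-x_{t+2h}),
\end{align*}
where the second identity holds for every $j$. Consequently, with $\omega_0=\omega_{2h}=1$ and $\omega_h=2$,
\begin{align*}
\|b_t\|^2\leq\sum_{j=0}^{h-1}\sum_{r}\omega_r\,|\langle g_{t+j}-g_{t+j+h},x_{t+j}-x_{t+r}\rangle|,
\end{align*}
where $r$ ranges over $\{0,h,2h\}$. Apply (\ref{S2}) to the triple $(x_{t+j},x_{t+j+h},x_{t+r})$, sum over $t$, and use (\ref{tel}). Since
\begin{align*}
&\textstyle\sum_r\omega_r\big[h^2+(j+h-r)^2+(j-r)^2\big]\\
&\qquad=12h^2-8j(h-j)\leq12h^2,
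\end{align*}
we obtain $\sum_t\|b_t\|^2\leq12\sigma h^3\|g_0\|^2$. Now $v_{h,t}-v_{2h,t}=b_t/(2h)$, so
\begin{align*}
\sum_{t\geq0}\|v_{h,t}-v_{2h,t}\|^2\leq3\sigma h\|g_0\|^2.
\end{align*}
Note that $v_{1,t}=g_t$. The claim follows from Minkowski's inequality over $h=1,2,4,\ldots,H/2$, because the sum of $\sqrt{h}$ over these values is at most $(1+\sqrt2)\sqrt{H}$.
\end{proof}

For a fixed $x^*\in Fix(T)$, let $\eta_n\geq0$ and $E_n$ be given by
\begin{align*}
\eta_n^2:=\sum_{t\geq n}\delta_T(x_t,x^*),\qquad E_n:=\sum_{t\geq n}\|g_t\|^2.
\end{align*}
Then $\eta_0\leq\|x_0-x^*\|$, and $\eta_n$ is nonincreasing with limit $0$. By (\ref{S1}), $E_n\leq\sigma\eta_n^2$.

\begin{lemma}\label{l3}
For all $n\geq0$, one has $E_n\leq36\,\sigma\eta_n\|g_n\|$.
\end{lemma}
\begin{proof}
By restarting the orbit, assume that $n=0$. The case $g_0=0$ is trivial. If $\|g_0\|>2\eta_0/3$, then $E_0\leq\sigma\eta_0^2\leq\frac32\sigma\eta_0\|g_0\|$. In the remaining case there is a power of two of the form
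\begin{align*}
H=\theta\eta_0/\|g_0\|,\qquad\theta\in[1/3,2/3].
\end{align*}
Since $x_t-x_{t+H}=\sum_{j<H}g_{t+j}$,
\begin{align*}
\|x_t-x_{t+H}\|^2=\sum_{j=0}^{H-1}\big[&\langle g_{t+j},x_{t+j}-x_{t+H}\rangle\\
&-\langle g_{t+j},x_{t+j}-x_t\rangle\big].
\end{align*}
As $Gx^*=0$, inequality (\ref{S2}) with $x=x_{t+j}$ and $y=x^*$ bounds both inner products. Sum over $t$. For each $j$, the four terms involving $x^*$ contribute at most $4\sigma\eta_0^2$. By (\ref{tel}), the other two contribute at most $\sigma((H-j)^2+j^2)\|g_0\|^2\leq\sigma H^2\|g_0\|^2$. Dividing by $H^2$ gives
\begin{align*}
\sum_{t\geq0}\|v_{H,t}\|^2\leq\sigma\Big(\frac{4\eta_0^2}{H}+H\|g_0\|^2\Big).
\end{align*}
Together with Lemma \ref{l2} and Minkowski's inequality, this yields
\begin{align*}
\sqrt{E_0}\leq\sqrt{\sigma\eta_0\|g_0\|}\,\Big[(1+\sqrt2)\sqrt{3\theta}+\sqrt{4/\theta+\theta}\Big].
\end{align*}
The bracket is a convex function of $\ln\theta$. Its values at the two endpoints are $1+\sqrt2+\sqrt{37/3}<6$ and $2+\sqrt2+\sqrt{20/3}<6$.
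\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
1) Fix $x^*\in Fix(T)$ and put $K:=36\sigma\eta_0$. Lemma \ref{l3} gives $E_n\leq K\|g_n\|\leq K\sqrt{E_n}$, so $E_0\leq K^2$. As long as $E_{n+1}>0$,
\begin{align*}
\frac{1}{E_{n+1}}-\frac{1}{E_n}=\frac{\|g_n\|^2}{E_nE_{n+1}}\geq\frac{\|g_n\|^2}{E_n^2}\geq\frac{1}{K^2}.
\end{align*}
Hence $E_n\leq K^2/(n+1)$ for all $n$. With $n=\lfloor k/2\rfloor$, the monotonicity of $\|g_t\|$ implies
\begin{align*}
\|g_k\|^2\leq\frac{E_n}{k-n+1}\leq\frac{4K^2}{(k+1)^2}.
\end{align*}
Thus $\|g_k\|\leq72\sigma\eta_0/(k+1)$, and (\ref{main}) follows by taking the infimum over $x^*$. The same bound for the orbit restarted at $x_n$ reads $\|g_k\|\leq72\sigma\eta_n/(k-n+1)$, which is $o(1/k)$ because $\eta_n\to0$.

2) Put $\rho:=\max_{l\leq k}\|x_l-x_0\|$, and let $\Gamma:=\max_{1\leq l\leq k}l\|g_l\|$ be attained at the index $l$. If $l<576\sigma$, then $\Gamma\leq l\|g_0\|\leq576\sigma\rho$. Otherwise, choose a power of two $H$ with
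\begin{align*}
\frac{l}{1152\sigma}<H\leq\frac{l}{576\sigma},
\end{align*}
and let $n:=\lceil l/2\rceil$. Lemma \ref{l2}, applied from $x_n$, gives $\sum_{t\geq n}\|g_t-v_{H,t}\|^2\leq18\sigma H\|g_n\|^2$. The interval $[n,l]$ contains at least $l/2$ integers, so one of them, say $t$, satisfies
\begin{align*}
\|g_t-v_{H,t}\|\leq\frac{\|g_n\|}{4}\leq\frac{\Gamma}{2l}.
\end{align*}
Moreover, $\|v_{H,t}\|\leq\|v_{H,0}\|\leq\rho/H$. Therefore $\Gamma\leq l\|g_t\|\leq1152\sigma\rho+\Gamma/2$, which proves (\ref{local}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Proposition \ref{p1}, $T$ is $m$-sectorial, and statement 1) follows from Theorem \ref{t1}.

The passage from increments to distances is as in \cite[Lemma 3.1]{rz}. Let $x^*:=P_Cx_0$, $y_0:=x_k$ and $y_j:=P_{C_j}y_{j-1}$. Since $y_i\in C_i$, inequality (\ref{S1}) for each projection and (\ref{diss}) give
\begin{align*}
d_{C_i}^2(x_k)&\leq m\sum_{j=1}^m\|y_j-y_{j-1}\|^2\leq m\,\delta_T(x_k,x^*)\\
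&\leq2m\,d_C(x_0)\|g_k\|.
\end{align*}
Statement 2) now follows from 1), as $C\subset Fix(T)$.

For 3), let $x\in\mathcal{H}$, $p:=P_{C_i}x$ and $q:=P_{C_i}x_0$. Since $\langle x-p,p-q\rangle\geq0$,
\begin{align*}
\|x-x_0\|^2-\|p-x_0\|^2&\geq\|x-p\|^2+2\langle x-p,q-x_0\rangle\\
&\geq-d_{C_i}^2(x_0).
\end{align*}
Hence $\|x_l-x_0\|^2\leq l\sum_id_{C_i}^2(x_0)$, and it remains to apply (\ref{local}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use complex subspaces of a complex Hilbert space with inner product $(\cdot,\cdot)$, linear in its first argument. Passing to the real part of the inner product changes neither norms nor projections. Let $n:=\lfloor m/3\rfloor$, so that $n\geq2$ and $n\geq m/4$, and set
\begin{align*}
\beta:=\frac{1}{80}\min\Big\{1,\frac nk\Big\},\qquad\theta:=\frac{1}{20}\min\Big\{\frac1n,\frac{1}{\sqrt{k}}\Big\}.
\end{align*}
Let $\zeta:=\exp(2\pi\mathrm{i}/n)$ and $\lambda(s):=1-s+s\zeta$. Then $4\leq n|1-\zeta|\leq2\pi$ and $|\lambda(s)|^2=1-s(1-s)|1-\zeta|^2$. For $0\leq s\leq2\beta$, we have $|\lambda(s)|\leq1$ and, by Bernoulli's inequality,
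\begin{align}
|\lambda(s)|^{nk}\geq1-4\pi^2\beta k/n\geq1/2. \label{mod}
\end{align}

To prove (\ref{low1}), project in $\mathbb{C}^2$ onto the complex lines spanned by $z_j:=(\sqrt{1-\beta},\zeta^{-j}\sqrt{\beta})$ for $j=1,\ldots,n$, and repeat the last line to reach $m$ sets. Since $(z_{j-1},z_j)=\lambda(\beta)$ and $z_n=z_0$, the orbit of $x_0=z_0$ is $x_t=\lambda(\beta)^{nt}z_0$. The number $\tau:=n\beta|1-\zeta|$ lies in $[4\beta,0.1]$, and the binomial theorem gives
\begin{align*}
|1-\lambda(\beta)^n|\geq\tau-(e^\tau-1-\tau)\geq\tau/2\geq2\beta.
\end{align*}
By (\ref{mod}), $\|x_k-x_{k+1}\|\geq\beta$, as required.

To prove (\ref{low2}), let $Y$ be the complex $L^2$ space on $[0,2\beta]$ with the probability density $w(s):=\min\{s,2\beta-s\}/\beta^2$. Let $\mathbf{1}\in Y$ be the constant function and $\Pi f:=(f,\mathbf{1})\mathbf{1}$. Define isometries from $Y$ into $Y\oplus Y\oplus\mathbb{C}$ by
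\begin{align*}
V_jf&:=\big(\sqrt{1-s}\,f,\ \zeta^{-j}\sqrt{s}\,f,\ 0\big),\\
W_jf&:=V_0\big(f-\Pi f+\cos(j\theta)\Pi f\big)\\
&\qquad+\sin(j\theta)\big(0,0,(f,\mathbf{1})\big).
\end{align*}
Then $W_0=V_0=V_n$, the operator $V_j^*V_{j-1}$ is multiplication by $\lambda$, and
\begin{align*}
W_j^*W_l=Id-\big(1-\cos((j-l)\theta)\big)\Pi.
\end{align*}
The subspaces are the ranges of the $3n$ isometries
\begin{align*}
W_1,\ldots,W_n,\ W_{n-1},\ldots,W_0,\ V_1,\ldots,V_n,
\end{align*}
in this order, with the last repeated if necessary. The projection onto the range of an isometry $V$ is $VV^*$. Thus, if $x_0=V_0f_0$, then $x_t=V_0f_t$, where
\begin{align*}
f_{t+1}=U(Id-\gamma\Pi)f_t.
\end{align*}
Here $U$ is multiplication by $\lambda^n$, and $\gamma:=1-\cos^{2n}\theta\leq n\theta^2\leq\beta/5$. For $j\leq n$, the formula for $W_j^*W_0$ shows that
\begin{align}
d_{C_j}(x_k)=\sin(j\theta)\,|(f_k,\mathbf{1})|. \label{dj}
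\end{align}
Put $y_t:=((Id-\gamma\Pi)U^*)^t\mathbf{1}$, so that $(f_k,\mathbf{1})=(f_0,y_k)$. We claim that $\|y_k\|\geq1/4$.

Let $\kappa_t:=(U^{*t}\mathbf{1},\mathbf{1})$ for $t\geq1$, so that $|\kappa_t|=|\int\lambda^{nt}w\,ds|$. For smooth $\varphi$,
\begin{align*}
\int\varphi''w\,ds=\frac{\varphi(0)-2\varphi(\beta)+\varphi(2\beta)}{\beta^2}.
\end{align*}
Taking $\varphi=\lambda^{nt+2}$ and using $n|1-\zeta|\geq4$ gives $|\kappa_t|\leq\min\{1,(2\beta t)^{-2}\}$. Comparison with an integral yields $\sum_{t\geq1}|\kappa_t|\leq1/\beta$. With $c_t:=(U^*y_{t-1},\mathbf{1})$, we have $y_t=U^*y_{t-1}-\gamma c_t\mathbf{1}$, and hence
\begin{align*}
y_t&=U^{*t}\mathbf{1}-\gamma\textstyle\sum_{l=1}^tc_lU^{*(t-l)}\mathbf{1},\\
c_t&=\kappa_t-\gamma\textstyle\sum_{l=1}^{t-1}c_l\kappa_{t-l}.
\end{align*}
The second identity implies $\sum_{t\leq k}|c_t|\leq1/\beta+\frac15\sum_{t\leq k}|c_t|$, so $\gamma\sum_{t\leq k}|c_t|\leq1/4$. The first identity and (\ref{mod}) then give $\|y_k\|\geq1/2-1/4$, as claimed.

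Choose $f_0:=y_k/\|y_k\|$. By (\ref{dj}), every $j$ with $n/2\leq j\leq n$ satisfies
\begin{align*}
d_{C_j}(x_k)\geq\frac{n\theta}{16}=\frac{1}{320}\min\Big\{1,\frac{n}{\sqrt{k}}\Big\}.
\end{align*}
There are at least $m/8$ such indices, which proves (\ref{low2}).
\end{proof}

\subsection{Proofs of Theorems \ref{t4} and \ref{t5}}\label{s5.2}

By Proposition \ref{p1}, each $M_{i,k}:=(1-\alpha_{i,k})Id+\alpha_{i,k}F_i$ is $\sigma$-sectorial. Let $\mathbf{T}$ be the map on $(\mathcal{H}^N,\|\cdot\|_{\pi_0})$ given by steps $0,\ldots,Q-1$ of (\ref{dikm}) without errors. For $\mathbf{x}\in\mathcal{H}^N$, let $\Delta(\mathbf{x})$ be the diameter of the set of all points $x_{i,k}$ ($0\leq k\leq Q$) and $\hat{x}_{i,k}$ ($0\leq k<Q$) in this exact run from $\mathbf{x}$.

A single mixing step need not be nonexpansive in $\|\cdot\|_{\pi_0}$, because the weights change with time. The next lemma therefore treats a whole period at once.

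\begin{lemma}\label{l4}
The map $\mathbf{T}$ is $2\Lambda$-sectorial, and for all $\mathbf{x},\mathbf{y}$
\begin{align}
|\Delta(\mathbf{x})-\Delta(\mathbf{y})|^2\leq\Lambda\,\delta_{\mathbf{T}}(\mathbf{x},\mathbf{y}). \label{diam}
\end{align}
\end{lemma}
\begin{proof}
Let $u_{i,k}$ and $\hat{u}_{i,k}$ be the differences between corresponding points of the runs from $\mathbf{x}$ and $\mathbf{y}$, and write $\delta:=\delta_{\mathbf{T}}(\mathbf{x},\mathbf{y})$. Lemma \ref{l1} and the variance identity give
\begin{align}
\delta=\sum_{k=0}^{Q-1}\sum_i\pi_{i,k+1}\Big[&\sum_ja_{ij,k}\|u_{j,k}-\hat{u}_{i,k}\|^2\nonumber\\
&+\delta_{M_{i,k}}(\hat{x}_{i,k},\hat{y}_{i,k})\Big]. \label{split}
\end{align}
By (\ref{S1}), the last term in the bracket is at least $\|e_{i,k}\|^2/\sigma$, where $e_{i,k}:=\hat{u}_{i,k}-u_{i,k+1}$.

Regard the $N(2Q+1)\leq3NQ$ differences as the vertices of an undirected graph. Join $\hat{u}_{i,k}$ to $u_{i,k+1}$, and to $u_{j,k}$ whenever $a_{ij,k}>0$. This graph is connected by Assumption \ref{a1}. By (\ref{split}), its squared edge lengths sum to at most $\max\{\sigma,1/\underline{a}\}\delta/\underline{\pi}$. The Cauchy-Schwarz inequality along a simple path shows that any two vertices are within distance $\sqrt{\Lambda\delta}$. This proves (\ref{diam}), and also (\ref{S1}) for $\mathbf{T}$.

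Next, let $w_{i,k}$, $\hat{w}_{i,k}$ and $\delta'$ be the same quantities for the pair $\mathbf{x},\mathbf{z}$, and put $\bar{w}:=w_{1,0}$. By Lemma \ref{l1},
\begin{align*}
\sum_i\pi_{i,0}(u_{i,0}-u_{i,Q})=\sum_{k=0}^{Q-1}\sum_i\pi_{i,k+1}e_{i,k}.
\end{align*}
The inner product in (\ref{S2}) is $\sum_i\pi_{i,0}\langle u_{i,0}-u_{i,Q},w_{i,0}\rangle$, and it therefore equals
\begin{align*}
&\sum_i\pi_{i,0}\langle u_{i,0}-u_{i,Q},w_{i,0}-\bar{w}\rangle\\
&+\sum_{k,i}\pi_{i,k+1}\langle e_{i,k},\bar{w}-\hat{w}_{i,k}\rangle+\sum_{k,i}\pi_{i,k+1}\langle e_{i,k},\hat{w}_{i,k}\rangle.
\end{align*}
In absolute value, the first sum is at most $\Lambda\sqrt{\delta\delta'}$. The second is at most $\sqrt{Q\sigma\delta}\sqrt{\Lambda\delta'}\leq\Lambda\sqrt{\delta\delta'}$. The third is at most $\sigma S_{\mathbf{T}}(\mathbf{x},\mathbf{y},\mathbf{z})$, by (\ref{S2}) for each $M_{i,k}$ and by (\ref{split}) for the three pairs. Since $2\sqrt{\delta\delta'}\leq S_{\mathbf{T}}(\mathbf{x},\mathbf{y},\mathbf{z})$ and $\sigma\leq\Lambda$, condition (\ref{S2}) holds with constant $2\Lambda$.
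\end{proof}

To handle errors, the inexact orbit is compared with exact orbits on geometrically shrinking time windows, in the manner of Campanato's iteration in regularity theory.

\begin{lemma}\label{l5}
Let $T$ be $\sigma$-sectorial with a fixed point $x^*$. Let $r$ be a real-valued function with $r(x^*)=0$ and $|r(x)-r(y)|^2\leq\delta_T(x,y)$ for all $x,y$. Suppose that $K\geq2$, $b>0$, and that $z_0,\ldots,z_K$ satisfy
\begin{align*}
\|z_t-x^*\|\leq b,\qquad\|z_{t+1}-Tz_t\|\leq b/K.
\end{align*}
Then $r(z_K)\leq10B^2b/\sqrt{K}$, where $B:=\lceil(4608\sigma)^4\rceil$.
\end{lemma}
\begin{proof}
Let $h_j:=B^j$, and let $J\geq0$ be the largest index with $2h_J\leq K$. Put $t_j:=K-(h_1+\cdots+h_j)\geq0$ and $y_j:=z_{t_j}$ for $0\leq j\leq J$, so that $y_0=z_K$. By nonexpansiveness, for $1\leq j\leq J$,
\begin{align}
\|y_{j-1}-T^{h_j}y_j\|\leq\frac{bh_j}{K}\leq\frac{bh_j}{2h_J}. \label{pert}
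\end{align}
Let $\rho_j:=\max_{l\leq h_j}\|T^ly_j-y_j\|$. By (\ref{local}), the orbit of $T^{h_j}y_j$ has increments at most $2304\sigma\rho_j/h_j$. Together with (\ref{pert}), this gives
\begin{align*}
\rho_{j-1}\leq\frac{2304\sigma}{B}\rho_j+\frac{bh_j}{h_J}\leq\frac{\rho_j}{2B^{3/4}}+Bb\frac{h_{j-1}}{h_J}.
\end{align*}
Since $\rho_J\leq2b$, downward induction yields
\begin{align}
\rho_j\leq2Bb\,(h_j/h_J)^{3/4}. \label{holder}
\end{align}

Define $\bar{r}_h(y):=\frac1h\sum_{l=0}^{h-1}r(T^ly)$. The Cauchy-Schwarz inequality and telescoping give
\begin{align}
|\bar{r}_h(y)-\bar{r}_h(y')|\leq\|y-y'\|/\sqrt{h}. \label{avg}
\end{align}
The number $\bar{r}_{h_j}(y_j)$ is the mean of $\bar{r}_{h_{j-1}}$ over the points $T^{ph_{j-1}}y_j$ with $0\leq p<B$. By nonexpansiveness, each of these points is within $\rho_j$ of $T^{h_j}y_j$. By (\ref{pert}) and (\ref{holder}), it is thus within $3Bb(h_j/h_J)^{3/4}$ of $y_{j-1}$. Hence (\ref{avg}) gives
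\begin{align*}
|\bar{r}_{h_j}(y_j)-\bar{r}_{h_{j-1}}(y_{j-1})|\leq3B^{3/2}b\,h_j^{1/4}h_J^{-3/4}.
\end{align*}
These differences sum to at most $6B^{3/2}b/\sqrt{h_J}$. At the two ends, $\bar{r}_1(y_0)=r(z_K)$, and $\bar{r}_{h_J}(y_J)\leq b/\sqrt{h_J}$ by (\ref{avg}) with $y'=x^*$. The claim follows from $h_J>K/(2B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Write $\mathbf{x}_k:=(x_{i,k})_{i\in[N]}$ and $n:=\lfloor k/Q\rfloor$. For $x^*\in X^*$, the point $\mathbf{x}^*:=(x^*,\ldots,x^*)$ is fixed by $\mathbf{T}$, and $\Delta(\mathbf{x}^*)=0$. Every exact step of (\ref{dikm}) is nonexpansive in the norm $\max_i\|\cdot\|$, and $R_k$ is a $2$-Lipschitz function of $\mathbf{x}_k$ in that norm.

Suppose first that $\varepsilon_k\equiv0$. Since
\begin{align*}
\|F_j(x_{i,k})-x_{i,k}\|\leq2\|x_{i,k}-\hat{x}_{j,k}\|+\frac{\|x_{j,k+1}-\hat{x}_{j,k}\|}{\alpha},
\end{align*}
one has
\begin{align}
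R_k\leq3\Delta(\mathbf{x}_{nQ})/\alpha. \label{RD}
\end{align}
Let $\mathbf{g}_n:=\mathbf{x}_{nQ}-\mathbf{x}_{(n+1)Q}$. By Lemma \ref{l4} and Theorem \ref{t1}, $\|\mathbf{g}_n\|_{\pi_0}$ is $o(1/n)$ and at most $144\Lambda D/(n+1)$. By (\ref{diam}) and (\ref{diss}),
\begin{align*}
\Delta(\mathbf{x}_{nQ})^2\leq2\Lambda D\|\mathbf{g}_n\|_{\pi_0}\leq\frac{288\Lambda^2D^2}{n+1}.
\end{align*}
Together with (\ref{RD}) and $n+1\geq(k+1)/Q$, this proves $R_k=o(1/\sqrt{k})$ and (\ref{net}). In addition, $\max_i\|x_{i,k+Q}-x_{i,k}\|\leq\|\mathbf{g}_n\|_{\pi_0}/\sqrt{\underline{\pi}}=o(1/k)$.

Now allow errors as in statement 1). The iterates are bounded because the errors are summable. Moreover,
\begin{align*}
\|\mathbf{x}_{(l+1)Q}-\mathbf{T}\mathbf{x}_{lQ}\|_{\pi_0}\leq\sum_{t=lQ}^{(l+1)Q-1}\varepsilon_t=O(1/l).
\end{align*}
For $n\geq4$, apply Lemma \ref{l5} to the $2\Lambda$-sectorial map $\mathbf{T}$ with $r=\Delta/\sqrt{\Lambda}$, $K=\lfloor n/2\rfloor$ and $z_t=\mathbf{x}_{(n-K+t)Q}$. Its hypotheses hold with a constant $b$ independent of $n$, so $\Delta(\mathbf{x}_{nQ})=O(1/\sqrt{n})$. The point $\mathbf{x}_k$ differs by $O(1/n)$ from the corresponding point of the exact run from $\mathbf{x}_{nQ}$. Hence (\ref{RD}) holds up to $O(1/n)$, and $R_k=O(1/\sqrt{k})$.
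\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Drop the time index from $A_k$ and $M_{i,k}$, let $A$ act blockwise on $(\mathcal{H}^N,\|\cdot\|_\pi)$, and put $a_0:=\min_ia_{ii}$. We first show that $A$ is $(N/a_0)$-sectorial, using the known link between cycle decompositions and sector conditions \cite{mathieu}.

Let $q_{ij}:=\pi_ia_{ij}$ and $\mathcal{E}(u):=\sum_{i\neq j}q_{ij}\|u_i-u_j\|^2$. Stationarity of $\pi$ gives $\mathcal{E}(u)=2\langle u-Au,u\rangle_\pi$, and the Cauchy-Schwarz inequality gives $\|u-Au\|_\pi^2\leq(1-a_0)\mathcal{E}(u)$. Therefore
\begin{align*}
\|u\|_\pi^2-\|Au\|_\pi^2\geq a_0\mathcal{E}(u),
\end{align*}
and (\ref{S1}) holds with constant $1/a_0$. The flow $(q_{ij})_{i\neq j}$ is balanced at every vertex, so it is a nonnegative combination of simple directed cycles, each of length at most $N$. Along one cycle the differences $u_i-u_j$ sum to zero. We may thus subtract from every $w_i$ the value of $w$ at a fixed vertex of the cycle, which gives
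\begin{align*}
\Big|\sum\langle u_i-u_j,w_i\rangle\Big|&\leq\sum\|u_i-u_j\|\sum\|w_i-w_j\|\\
&\leq\frac N2\sum\big(\|u_i-u_j\|^2+\|w_i-w_j\|^2\big),
\end{align*}
where all sums run over the edges $(i,j)$ of the cycle. Summing over the cycles yields $|\langle u-Au,w\rangle_\pi|\leq\frac N2(\mathcal{E}(u)+\mathcal{E}(w))$, which implies (\ref{S2}) with constant $N/a_0$.

By Proposition \ref{p1}, $\mathbf{T}$ is $\sigma'$-sectorial, and the first estimate follows from (\ref{main}). Since $x_{i,k}=M_i\hat{x}_{i,k-1}$ and $M_i$ is nonexpansive,
\begin{align*}
\alpha\|F_i(x_{i,k})-x_{i,k}\|\leq\|M_ix_{i,k}-x_{i,k}\|\leq\|x_{i,k}-\hat{x}_{i,k-1}\|.
\end{align*}
By (\ref{S1}) and (\ref{split}), the $\pi$-weighted sum of the squares of the right side is at most $\sigma\delta_{\mathbf{T}}(\mathbf{x}_{k-1},\mathbf{x}^*)$ for every $x^*\in X^*$. By (\ref{diss}), it is therefore at most $2\sigma D\|\mathbf{x}_{k-1}-\mathbf{x}_k\|_\pi$, and the second estimate follows from the first.
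\end{proof}

\section{Conclusion}\label{s6}

Compositions and convex combinations of projections, proximal maps and gradient descent maps have been shown to have increments $o(1/k)$ whenever they have a fixed point. No linearity, regularity or common objective function is required. This determines the worst-case increments and distances of cyclic projections onto convex sets, in both the number of sets and the number of cycles. It also gives the D-IKM iteration with such operators the optimal residual rate $O(1/\sqrt{k})$ over fixed and periodic directed networks. The proofs compare an orbit with its own time shifts, so they do not apply to aperiodic switching or to the random block-coordinate iteration of \cite{lf}. Whether a similar argument exists for stationary random networks, and what the best constant in (\ref{main}) is, are left open.

\end{document}
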